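# Weighted Distributed Differential Privacy ERM: A Proof by Three Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang, Liu and Wang (2019) analyzed gradient perturbation with parties weighted by the sizes of their data sets. They obtained $(\epsilon,\delta)$-differential privacy and excess empirical risk $O\big(pG^2\ln(1/\delta)\log n/(n^2\epsilon^2)\big)$ for strongly convex and Polyak–Łojasiewicz objectives. We give a short, self-contained proof.

For privacy, we compare the runs on two adjacent data sets with a third run on an extrapolated objective. One quadratic identity gives a pointwise inequality between the three densities, and its integral is the definition of differential privacy. No composition theorem, divergence or tail estimate is needed. The risk bound has a two-line proof under its original hypotheses, because they force the objective to be constant, so we also prove it under weaker hypotheses that admit non-constant objectives.

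The privacy theorem concerns the synchronous iteration analyzed in the original proofs. We show that it is false for the original pseudocode, which aggregates only once.

## 1 Introduction

Organizations that train a model together need to limit what the model reveals about any one record. Differential privacy (DP) makes this requirement precise (Dwork et al. 2006a, 2006b), and adding Gaussian noise to gradients is a standard way to meet it.

Kang, Liu and Wang (2019), cited below as KLW, study this method for parties that hold unequal shares of $n$ records. They call it WD-DP. For $p$ parameters, $T$ rounds and a $G$-Lipschitz loss, their main result has two parts.

* **Privacy** (their Theorem 1). Noise of variance $cG^2T\ln(1/\delta)/(n^2\epsilon^2)$ gives $(\epsilon,\delta)$-DP.
* **Risk** (their Theorems 2 and 3). For a smooth objective that is strongly convex or satisfies the Polyak–Łojasiewicz (PL) condition, logarithmically many rounds give expected excess risk $O\big(pG^2\ln(1/\delta)\log n/(n^2\epsilon^2)\big)$.

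The machinery is in the first part. The proofs known to us choose an auxiliary measure of privacy, evaluate it for one round, show that it composes over adaptive rounds, and convert it to $(\epsilon,\delta)$. Table 1 lists these steps.

**Table 1: What the privacy proofs use, besides the sensitivity of the gradient.**

| Route | One round | Across rounds | Passage to $(\epsilon,\delta)$ |
|---|---|---|---|
| Moments or Rényi divergence, as in KLW | Gaussian moment formula | Induction on conditional moments | Markov's inequality |
| Privacy loss distributions | Law of the privacy loss | Reduction to non-adaptive composition | Gaussian tail bound |
| Gaussian DP | Reduction to a scalar shift | Composition theorem or simulator | Conversion formula and tail bound |
| This paper | No estimate | Density of a path | One identity, then integration |

We replace these steps by the inequality
$$f_0\le e^\epsilon f_1+\delta f_{-\lambda}.$$
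Here $f_s$ is the density of the whole trajectory when the objective is $L_D+s(L_{D'}-L_D)$, for adjacent data sets $D,D'$. The inequality follows from the fact that $\ln f_s$ is quadratic in $s$. The resulting constant $c$ is never larger than the one required by the proof in KLW.

Two points in their privacy statement need care.

1. Their proofs evaluate all gradients at a common model in every round, whereas their pseudocode averages the local models only at the end. We prove the theorem for the former procedure. It is false for the latter (Appendix A.1).
2. The constant $c$ is absolute when $\epsilon=O(\ln(1/\delta))$. We cover every $\epsilon>0$, with a dependence on $\epsilon/\ln(1/\delta)$ that cannot be removed (Appendix A.2).

Section 2 discusses earlier work. Section 3 proves privacy, Section 4 proves the risk bounds, and Section 5 concludes. The appendix contains only examples, and no theorem depends on it.

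## 2 Related Work

### 2.1 Distributed Setting

Pathak, Rane and Raj (2010) perturb an aggregate of locally trained classifiers. Jayaraman et al. (2018) add noise inside a secure computation, with bounds governed by the smallest local data set. Weights proportional to sample size appear in federated averaging (McMahan et al. 2017), and KLW use them to obtain bounds in terms of the total size $n$.

### 2.2 Privacy of Gradient Perturbation

KLW combine the moments accountant of Abadi et al. (2016) with the Gaussian Rényi divergence formula of Bun and Steinke (2016); see also Mironov (2017). This is the shortest earlier route that we know. Privacy loss distributions, surveyed by Steinke (2022), and Gaussian DP (Dong, Roth and Su 2022; Smith and Thakurta 2022) require more work but give sharp constants.

Our argument is closest to the Rényi route. Completing the square in the Gaussian divergence formula produces a Gaussian with an extrapolated mean, and our third run is the analogue of that Gaussian for trajectories. It is an instance of the classical Cameron–Martin–Girsanov change of drift. Our contribution is to use its density directly as the $\delta$ term of a pointwise inequality, which makes the intermediate privacy measure and its lemmas unnecessary.

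We assume bounded differences of gradients instead of bounded gradients. This relaxation is used by Chourasia, Ye and Shokri (2021) and Altschuler and Talwar (2022).

### 2.3 Non-convex ERM

Linear convergence under the PL condition is due to Polyak (1963); see Karimi, Nutini and Schmidt (2016). Wang, Ye and Xu (2017) applied it to private ERM and obtained a factor $\log^2 n$, which KLW reduced to $\log n$. Hong, Wang and Zhou (2022) removed the logarithm by varying the noise over time. Our Theorems 2 and 3 use the descent recursion common to these papers, and we claim no novelty for it.

Menart et al. (2023) remark that a global condition of PL type is incompatible with Lipschitz continuity. Theorem 4 is a precise form of that remark for smooth objectives. Masiha, Kiyavash and Thiran (2026) prove a related triviality theorem for other PL exponents.

## 3 WD-DP and Its Privacy

Norms are Euclidean. Two data sets are *adjacent* if one arises from the other by replacing a single record. Throughout, $\epsilon>0$ and $0<\delta<1$.

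**Definition 1.** A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if, for all adjacent $D,D'$ and all measurable $S$,
$$\mathbb P[\mathcal A(D)\in S]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in S]+\delta .$$

We write $x$ for a record together with its label. The loss $\ell(\theta,x)$ is differentiable in $\theta\in\mathbb R^p$, and the empirical risk is $L_D(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,x_i)$. For privacy we assume only that
$$\|\nabla\ell(\theta,x)-\nabla\ell(\theta,x')\|\le 2G\qquad\text{for all }\theta,x,x'. \tag{1}$$
Every $G$-Lipschitz loss satisfies (1), and adding a data-independent regularizer preserves (1).

### 3.1 Weighted Aggregation

Party $j\in\{1,\dots,m\}$ holds a data set $D_j$ of public size $n_j$. The pooled data set $D$ has size $n=\sum_j n_j$. As in KLW, the server is trusted.

> **Algorithm 1: WD-DP, synchronous form.** The inputs are $T\ge1$, $\eta>0$ and $\sigma>0$.
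>
> 1. The server chooses $\theta_0$ independently of the data.
> 2. For $t=0,\dots,T-1$, party $j$ sends $\nabla L_{D_j}(\theta_t)$. The server draws a fresh $z_t\sim\mathcal N(0,\sigma^2I_p)$ and broadcasts $\theta_{t+1}=\theta_t-\eta\big(\sum_j\frac{n_j}{n}\nabla L_{D_j}(\theta_t)+z_t\big)$.
> 3. The output is $\theta_T$.

Since $\sum_j\frac{n_j}{n}L_{D_j}=L_D$, the update is
$$\theta_{t+1}=\theta_t-\eta\big(\nabla L_D(\theta_t)+z_t\big). \tag{2}$$
The noisy gradient in (2) is the query in equation (4) of KLW, and (2) is the first line of both of their risk proofs.

### 3.2 Differential Privacy

**Theorem 1.** *Assume (1), and let*
$$\sigma^2=c\,\frac{G^2T\ln(1/\delta)}{n^2\epsilon^2},\qquad c\ge 8+\frac{4\epsilon}{\ln(1/\delta)}. \tag{3}$$
*Then Algorithm 1 is $(\epsilon,\delta)$-DP, even if every iterate is released. In particular, $c=16$ suffices whenever $\epsilon\le2\ln(1/\delta)$.*

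*Proof.* Fix adjacent $D,D'$ and the initial point $\theta_0$. For $s\in\mathbb R$, run (2) on the objective $L_D+s(L_{D'}-L_D)$. The density of the path $(\theta_1,\dots,\theta_T)$ is the product of its Gaussian transition densities:
$$f_s=(2\pi\eta^2\sigma^2)^{-pT/2}\exp\!\big(-\tfrac12\|u+sd\|^2\big).$$
Here $u,d\in\mathbb R^{pT}$ are functions of the path that do not depend on $s$. For $0\le t<T$, their blocks are
$$u_t=\frac{\theta_{t+1}-\theta_t+\eta\nabla L_D(\theta_t)}{\eta\sigma},\qquad d_t=\frac{\nabla L_{D'}(\theta_t)-\nabla L_D(\theta_t)}{\sigma}.$$

Put $\lambda=2\ln(1/\delta)/\epsilon$. By (1) and (3), on every path,
$$\|d\|^2\le\frac{4G^2T}{n^2\sigma^2}=\frac{4\epsilon^2}{c\ln(1/\delta)}\le\frac{\epsilon}{\lambda+1}.$$
We have $\ln(f_0/f_s)=s\langle u,d\rangle+\frac{s^2}{2}\|d\|^2$. Combining $s=1$ and $s=-\lambda$ cancels the inner product:
$$\lambda\ln\frac{f_0}{f_1}+\ln\frac{f_0}{f_{-\lambda}}=\frac{\lambda(\lambda+1)}2\|d\|^2\le\frac{\lambda\epsilon}{2}=\lambda\epsilon+\ln\delta .$$
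Thus each path satisfies $f_0/f_1\le e^\epsilon$ or $f_0/f_{-\lambda}\le\delta$. In either case,
$$f_0\le e^\epsilon f_1+\delta f_{-\lambda}. \tag{4}$$
The densities $f_0$ and $f_1$ belong to the runs on $D$ and $D'$, and $f_{-\lambda}$ has total mass one. Integrating (4) over any event and averaging over $\theta_0$ gives Definition 1. ∎

The objective at $s=-\lambda$ need not come from a data set or be bounded below. We use only that $T$ noisy steps on it define a probability distribution. Adaptivity needs no separate treatment, because the three densities are compared at the same path.

The proof uses neither convexity nor smoothness. It applies unchanged if $\nabla\ell$ is replaced by any measurable vector field satisfying (1), such as a clipped gradient or a measurable choice of subgradients of a Lipschitz loss.

## 4 Excess Risk under Convex and Non-convex Conditions

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. Integrating the gradient along a segment shows that such a function $F$ satisfies
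$$\big|F(\theta+v)-F(\theta)-\langle\nabla F(\theta),v\rangle\big|\le\tfrac L2\|v\|^2. \tag{5}$$
In this section,
$$F=L_D-\min L_D,\qquad \Delta=\mathbb E F(\theta_0)<\infty,\qquad A=\frac{pG^2\ln(1/\delta)}{n^2\epsilon^2}.$$
With this notation, (3) gives $p\sigma^2=cTA$.

Our bounds are explicit. To put them in the asymptotic form used by KLW, we suppress $L$, $\Delta$, $c$ and the curvature constant $\mu$, and count $\ln(1+1/A)$ as $O(\log n)$. The last convention is valid whenever $\epsilon^2/(G^2\ln(1/\delta))$ is at most polynomial in $n$.

### 4.1 Convex

**Theorem 2.** *Let $L_D$ be $L$-smooth and $\mu$-strongly convex. Take $\sigma$ as in (3), $\eta=1/L$ and $T=\lceil\frac L\mu\ln(1+1/A)\rceil$. Then*
$$\mathbb E F(\theta_T)\le\Big(\Delta+\frac{cT}{2\mu}\Big)A=O\!\left(\frac{pG^2\ln(1/\delta)\log n}{n^2\epsilon^2}\right). \tag{6}$$

*Proof.* Strong convexity says that $F(\theta+v)\ge F(\theta)+\langle\nabla F(\theta),v\rangle+\frac\mu2\|v\|^2$. Comparison with (5) gives $\mu\le L$, and minimizing both sides over $v$ gives
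$$\|\nabla F(\theta)\|^2\ge2\mu F(\theta)\qquad\text{for all }\theta. \tag{7}$$
By (2), (5) and (7),
$$F(\theta_{t+1})\le F(\theta_t)+\frac{\|z_t\|^2-\|\nabla F(\theta_t)\|^2}{2L}\le\Big(1-\frac\mu L\Big)F(\theta_t)+\frac{\|z_t\|^2}{2L}.$$
Since $\mathbb E\|z_t\|^2=p\sigma^2$, the numbers $a_t=\mathbb EF(\theta_t)-p\sigma^2/(2\mu)$ satisfy $a_{t+1}\le(1-\mu/L)a_t$. Hence $a_T\le e^{-\mu T/L}\Delta\le A\Delta$, which is (6). ∎

### 4.2 Non-convex

**Definition 2.** The objective $L_D$ satisfies the *PL condition* with constant $\mu>0$ if (7) holds. Decreasing $\mu$ preserves (7), so we take $\mu\le L$.

**Theorem 3.** *Theorem 2 remains true when strong convexity is replaced by the PL condition with constant $\mu$.*

*Proof.* Strong convexity was used only to obtain (7) and $\mu\le L$. ∎

Theorems 2 and 3 contain the corresponding statements of KLW, who assume in addition that the loss is $G$-Lipschitz on $\mathbb R^p$. Under that assumption, even the recursion is unnecessary.

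**Theorem 4.** *If $L_D$ is $G$-Lipschitz, $L$-smooth and PL on $\mathbb R^p$, then $F\equiv0$. Every algorithm therefore has excess risk zero.*

*Proof.* By (7), $M=\sup F\le G^2/(2\mu)$ is finite. For every $\theta$, a step uphill gives, by (5) and (7),
$$M\ge F\big(\theta+\tfrac1L\nabla F(\theta)\big)\ge F(\theta)+\tfrac1{2L}\|\nabla F(\theta)\|^2\ge\big(1+\tfrac\mu L\big)F(\theta).$$
Taking the supremum yields $M\ge(1+\mu/L)M$, so $M=0$. ∎

**Remark 1.** Theorem 4 proves both risk theorems of KLW exactly as printed, whichever aggregation rule is meant. It also shows that their PL hypotheses admit only constant objectives, and that their strongly convex hypotheses admit none. This is why we work under (1). Theorems 1 and 2 apply together to $\ell_2$-regularized logistic regression with bounded features. Theorems 1 and 3 apply together to the non-convex loss in Appendix A.3.

## 5 Conclusion and Discussion

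The privacy of synchronous WD-DP follows from comparing three values of a quadratic and integrating once. Together with the classical descent recursion, this gives the noise and risk bounds of KLW under weaker hypotheses, with explicit constants and without any imported privacy theorem. We have not optimized $c$; exact Gaussian accounting is preferable when its numerical value matters.

Averaging only once can be made private by using more noise. Let party $j$ draw independent noise according to (3), with $n_j$ in place of $n$. A changed record affects only one party, so Theorem 1 applies to that party after conditioning on $\theta_0$ and the other parties' outputs.

## Appendix A. Further Details

### A.1 Averaging Only Once Is Not Private

In the pseudocode of KLW, each party starts from $\theta_0$ and takes $T$ local steps
$$\theta^{(j)}_{t+1}=\theta^{(j)}_t-\eta\big(\nabla L_{D_j}(\theta^{(j)}_t)+z^{(j)}_t\big).$$
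The server then releases $\bar\theta=\sum_j\frac{n_j}n\theta^{(j)}_T$. In the example below, a large party forgets its earlier noise while a small party accumulates information about its record. A quadratic term that erases earlier iterates also appears in the counterexamples of Steinke, Nasr et al. (2024).

**Proposition 1.** *Fix any $c>0$, $\epsilon>0$ and $\delta\in(0,1)$, and let $\sigma^2=cG^2T\ln(1/\delta)/(n^2\epsilon^2)$. There are $T$, $n$ and a convex loss with $G=L=1$ for which $\bar\theta$ is not $(\epsilon,\delta)$-DP. This holds whether the parties share their noise or draw it independently.*

*Proof.* Take $p=\eta=1$, and let $\theta_0$ have any distribution on $[-1,1]$. Party 1 has $n-1$ records whose loss is the Huber function, with derivative $\max(-1,\min(\theta,1))$. Party 2 has one record, whose loss is $-\theta$ in $D$ and $+\theta$ in $D'$. Write $\sigma=k\sqrt T/n$ with $k=\sqrt{c\ln(1/\delta)}/\epsilon$.

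Fix $T$ and let $n\to\infty$. With probability tending to one, $|z^{(1)}_t|\le1$ for all $t<T$. On this event, induction gives $\theta^{(1)}_{t+1}=-z^{(1)}_t$, and therefore
$$n\bar\theta=-(n-1)z^{(1)}_{T-1}+\theta_0\pm T-\sum_{t<T}z^{(2)}_t ,$$
with the plus sign for $D$. The last sum tends to zero in probability. So $n\bar\theta$ converges in law to $k\sqrt T\,\xi+\theta_0\pm T$, where $\xi$ is standard normal and independent of $\theta_0$.

Let $\Phi$ be the standard normal distribution function and $a=(T-1)/(k\sqrt T)$. The limit of $\mathbb P[\bar\theta>0]$ is at least $\Phi(a)$ under $D$ and at most $\Phi(-a)$ under $D'$. Choose $T$ so large that $\Phi(a)>e^\epsilon\Phi(-a)+\delta$. Definition 1 then fails for all large $n$. ∎

### A.2 The Constant for Large $\epsilon$

The usual Gaussian calibration is known to fail for large $\epsilon$ (Balle and Wang 2018). In our setting, this takes the following form.

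**Proposition 2.** *If $\delta\le1/4$ and $\epsilon\ge\ln4$, the conclusion of Theorem 1 requires $c\ge\epsilon/\ln(1/\delta)$.*

*Proof.* Take $p=n=T=G=\eta=1$, $\theta_0=0$ and the losses $\mp\theta$. The outputs have laws $\mathcal N(\pm1,\sigma^2)$. Definition 1 on the event $[1,\infty)$, with the Gaussian tail bound, gives $\frac12\le e^{\epsilon-2/\sigma^2}+\frac14$. Hence $2/\sigma^2\le\epsilon+\ln4\le2\epsilon$. Substituting $\sigma^2=c\ln(1/\delta)/\epsilon^2$ gives the claim. ∎

The proof in KLW has the same dependence implicitly. Its moment order $\lambda$ must satisfy $\lambda\ge1$, $\lambda\ge2\ln(1/\delta)/\epsilon$ and $c\ge8\lambda\epsilon/\ln(1/\delta)$. It thus needs $c\ge\max\{16,\,8\epsilon/\ln(1/\delta)\}$. The threshold in (3) is the average of these two numbers.

### A.3 A Non-convex Example

For $p=1$ and $|x|\le1$, let $\ell(\theta,x)=\frac12\theta^2-2\cos\theta-x\theta$. Condition (1) holds with $G=1$. Since $L_D''=1+2\cos\theta$, every $L_D$ is $3$-smooth and non-convex.

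We have $L_D'=q-\bar x$, where $q(\theta)=\theta+2\sin\theta$ and $\bar x\in[-1,1]$ is the mean record. The function $q$ is odd, has $q'\ge1$ on $[-\pi/2,\pi/2]$, and exceeds $1$ on $[\pi/2,\infty)$. So $L_D'$ has a unique zero $\theta^*$, which minimizes $L_D$.

The ratio $L_D'(\theta)/(\theta-\theta^*)$ extends to a positive continuous function that tends to $1$ at infinity. It is therefore bounded below by some $\kappa>0$. By (5), $F(\theta)\le\frac32(\theta-\theta^*)^2$, so the PL condition holds with $\mu=\kappa^2/3$.
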